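# How Long Must Learned XOR-Clauses Be? A Sharp Threshold for Nondeterministic Unit Propagation with Parity Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parity explanations allow a DPLL(XOR) solver to learn new xor-clauses even when its xor-reasoning module performs only unit propagation. This paper determines how long these xor-clauses have to be. We treat the solver as a proof system in which assumptions and propagation order are chosen nondeterministically, and each derivation assigns a variable at most once. For input xor-clauses with at most $k$ variables, the threshold length is $(1+o(1))k^2/\ln\ln k$ as $k\to\infty$, regardless of the size of the instance. With this length limit the system polynomially simulates Gauss-Jordan explanations on all such instances, and the limit $k(k+5)$ suffices for every $k$. Conversely, for every $\varepsilon>0$ and all large $k$, the limit $(1-\varepsilon)k^2/\ln\ln k$ forces refutations of size $2^{\Omega(n)}$ on some conjunctions of xor-clauses over $n$ variables, even though or-clauses of any length may be learned.

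## 1 Introduction

Clause learning SAT solvers produce resolution proofs, and resolution needs exponential size on some systems of parity (xor) constraints [15]. The DPLL(XOR) framework [8] therefore hands such constraints to a separate xor-reasoning module. The module can be a complete Gauss-Jordan engine [10], but Laitinen, Junttila and Niemelä [9] showed that much can be achieved with unit propagation alone. Their *parity explanations* read propagation steps as linear equations. One such explanation refutes any unsatisfiable parity graph formula, and explanations can also be stored as learned xor-clauses.

Learning makes it possible to imitate Gaussian elimination. On expanding systems, however, elimination must pass through xor-clauses with linearly many variables [3], and these are costly to store and rarely propagate. In this paper we ask how far the method of [9] reaches when only short xor-clauses are learned. For input xor-clauses with at most $k$ variables we prove that

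1. learned xor-clauses of length $(1+o(1))k^2/\ln\ln k$ suffice to obtain every or-clause implied by the xor-part from a single parity explanation, and
2. for large $k$, lowering this limit by any constant factor makes some refutations exponentially long.

Both results concern the same proof system. It lets the solver choose its assumptions and its propagation order freely, and it requires that a derivation assigns each variable at most once, as an implementation with watched variables does. We make no claim about particular heuristics. The proofs are in the appendix.

**Related work.** The closest result is Theorem 3 of [11]. It shows that nondeterministic unit propagation with parity explanations can simulate Gauss-Jordan elimination when each variable occurs in at most three xor-clauses. The length of learned xor-clauses is not limited there. We remove the condition on occurrences, bound the length independently of the instance size, and show that the bound is asymptotically optimal. We know of no earlier bounds on this length.

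Gwynne and Kullmann [6] rule out polynomial-size arc-consistent CNF representations of xor-clauses. This is consistent with our simulation, which may use extra assumptions. Beame and Sun [2] simulate resolution over parities with a nondeterministic solver that branches on arbitrary equations and uses linear algebra in propagation.

Our constructions borrow several ideas. Triangulating a sparse system by greedy pivoting is familiar from [12,14]. We use a rounding theorem from [13] and an encoding argument in the style of [7]. The lower bound uses a Fourier estimate in the style of [5], followed by the restriction and width arguments of [1,4].

## 2 Preliminaries

We write an *xor-clause* $D$ as an equation $x_1\oplus\dots\oplus x_j=b$ over distinct variables. Its *length* is $j$, and $\mathrm{vars}(D)=\{x_1,\dots,x_j\}$. Literals are the xor-clauses of length one, $\bot$ is $0=1$, and $\top$ is $0=0$. The sum of two equations modulo 2 is $D+D'$. The set $\mathrm{cnf}(D)$ contains one or-clause over $\mathrm{vars}(D)$ for each assignment to these variables that falsifies $D$.

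For a set $Y$ of xor-clauses, $\Sigma Y$ is its sum and $\partial Y=\mathrm{vars}(\Sigma Y)$. The sum of sets is their symmetric difference. We use the standard fact that a set of xor-clauses is inconsistent with a partial assignment if and only if the assignment falsifies the sum of some subset.

We recall the following notions from [9]. A *UP-derivation* on a conjunction $\phi$ of xor-clauses is a labeled directed acyclic graph. Each input vertex is labeled with an xor-clause of $\phi$ or with an *assumption* literal. Every other vertex has two premises and is labeled with their sum. The *unit premise* is a literal on some variable $x$, and the *main premise* is an xor-clause containing $x$.

A *cut* for a non-input vertex $v$ is a partition $W=(V_a,V_b)$ of the vertices such that $v\in V_b$ and all input ancestors of $v$ are in $V_a$. In the *furthest cut*, $V_b$ is maximal. Expand the label of $v$ into the sum of its premises, and repeat this for all vertices in $V_b$. Dropping the input xor-clauses of $\phi$ from the resulting sum leaves the *parity explanation* of $v$.

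We write $E(v,W)$ for the sum of the dropped xor-clauses, counted with multiplicity. It states that the explanation is equivalent to the label of $v$, and it is the xor-clause learned in [9].

## 3 DPLL(XOR) with bounded xor-clause learning

A UP-derivation is *single-assignment* if, for each variable $x$, at most one vertex serves as a unit premise on $x$. That vertex may be used any number of times. A module that records one value and one reason for each variable produces only such derivations.

**Definition 1.** A *$w$-proof* from $\phi_{\rm or}\wedge\phi_{\rm xor}$ maintains a set of or-clauses, initially $\phi_{\rm or}$, and a set of *stored* xor-clauses, initially $\phi_{\rm xor}$. It has three kinds of steps:

- *Learning:* store $E(v,W)$, provided that its length is at most $w$.
- *Explanation:* add an or-clause containing a member of $\mathrm{cnf}(D)$, where $D$ is either stored or of the form $E(v,W)$. There is no length limit.
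- *Resolution:* add a resolvent of two or-clauses.

Here $E(v,W)$ may come from any vertex and cut of any single-assignment UP-derivation on the stored xor-clauses, with arbitrary assumptions. A *$w$-refutation* derives the empty or-clause. Its *size* is the total number of or-clauses and derivation vertices.

The implying or-clauses obtained from parity explanations in [9] are explanation steps, and conflict analysis consists of resolution steps. The definition thus covers all branching, cutting, restart and deletion policies.

A sequence $D_0,\dots,D_t$ of xor-clauses is *triangular* with *pivots* $x_1,\dots,x_t$ if each $x_i$ occurs in $D_i$ and in none of $D_{i+1},\dots,D_t$. Such sequences describe what one parity explanation can add up.

**Lemma 1.**
(a) *In a single-assignment UP-derivation on $\phi$, every $E(v,W)$ is the sum of a triangular sequence of xor-clauses of $\phi$, possibly an empty one.*

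(b) *Let $D_0,\dots,D_t$ be a triangular sequence from $\phi$ with $t\ge1$, whose sum $E\ne\top$ contains no pivot. Then $E=E(v,W)$ for the furthest cut $W$ of a vertex $v$ labeled $\bot$ in a single-assignment UP-derivation. The size of this derivation is linear in the total length of the $D_i$.*

In particular, if two distinct stored xor-clauses share a variable, their sum can be learned whenever it respects the length limit. We call this an *addition*.

*Example 1.* For $i=1,\dots,5$, let $C_i$ contain all of $x_1,\dots,x_5$ except $x_i$. Let the right-hand side be 1 for $C_1$ and 0 for the others. Only the full set sums to $\bot$. No ordering of it is triangular, since each variable is missing from just one xor-clause. Hence no single parity explanation refutes the system.

Two additions give $C_2+C_3=(x_2\oplus x_3=0)$ and $C_4+C_5=(x_4\oplus x_5=0)$. Now $C_1,\ C_2+C_3,\ C_4+C_5$ is triangular with pivots $x_2,x_4$. Assuming $x_3$ and $x_5$ leads to a conflict in $C_1$, and both assumptions cancel in its parity explanation. ♣

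## 4 Short xor-clauses can simulate Gauss-Jordan elimination

We now generalize Example 1. Let $Q$ be a non-tautological or-clause, possibly empty, that is implied by a conjunction $\phi_{\rm xor}$ of xor-clauses of length at most $k$. Throughout this section, $R$ is a minimal subset of $\phi_{\rm xor}$ that implies $Q$. Call a variable of $R$ *free* if it does not occur in $Q$. Minimality gives two properties:

- **(M1)** $\Sigma R$ has no free variable and is falsified by the assignment falsifying $Q$.
- **(M2)** The sum of every nonempty proper subset of $R$ has a free variable.

An *$s$-decomposition* of $R$ is a sequence $Y_0,\dots,Y_t$ of subsets of $R$, each of size at most $s$, such that $Y_0+\dots+Y_t=R$ and $\Sigma Y_0,\dots,\Sigma Y_t$ is triangular with free pivots. The subsets may overlap. Greedy pivoting gives a first bound.

**Lemma 2.** *$R$ has a $(k+1)$-decomposition.*

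The following rough calculation suggests how much more is possible. Take $n$ xor-clauses over $n$ variables, each variable occurring about $k$ times. A typical xor-clause contains $ki/n$ of the first $i$ pivots. To place it in $Y_i$, we need about that many auxiliary xor-clauses to cancel them, but the auxiliary ones can be reused. So $Y_i$ accommodates about $s/(1+ki/n)$ new xor-clauses. In a random system, pivots run out near $i=n\ln k/k$. The total accommodated is then about $(sn/k)\ln\ln k$, which reaches $n$ at $s=k/\ln\ln k$.

The difficulty is to find reusable auxiliary xor-clauses in an *arbitrary* system, where they may overlap heavily. The next lemma provides them. For large $k$, put
$$\ell=\Big\lfloor\frac{\ln k}{8\ln\ln k}\Big\rfloor,\qquad \lambda=\ell/6,\qquad p=\lambda/k,\qquad \eta=2^{-\ell/2}.$$

**Lemma 3.** *Let $k$ be large, and let $r_1,\dots,r_m$ be subsets of size at most $k$ of a set $B$ with $|B|\le m$. Let $X$ contain each element of $B$ independently with probability $p$. One can choose $P=P(X)\subseteq\{1,\dots,m\}$ so that:*

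(a) *for each $j\notin P$, the set $r_j\cap X$ has at most $\ell$ elements and is a sum of sets $r_i\cap X\subseteq r_j\cap X$ with $i\in P$;*

(b) $\mathbb E\sum_{i\in P}(1+|r_i\cap X|)\le\eta m$.

Choosing the pivots at random and using $P$ as the pool of auxiliary xor-clauses gives the following.

**Lemma 4.** *$R$ has an $s$-decomposition with $s\le(1+o(1))k/\ln\ln k$, where the $o(1)$ term depends only on $k$.*

The members of a set $Y_i$ need not share variables, so their sum cannot in general be learned directly. It can be learned by a detour through three fixed xor-clauses.

**Lemma 5.** *If $R$ has an $s$-decomposition, then $Q$ has an $(s+4)k$-proof consisting of $O(s|R|)$ learning steps and one explanation step. All its UP-derivations are of the form in Lemma 1(b).*

Lemmas 2, 4 and 5 together give the upper bound.

**Theorem 1.** *There is a function $w(k)$, with $w(k)\le k(k+5)$ for all $k\ge 1$ and $w(k)\le(1+o(1))k^2/\ln\ln k$, for which the following holds. If $m$ xor-clauses of length at most $k$ imply a non-tautological or-clause $Q$, then $Q$ has a polynomial-size $w(k)$-proof from them. This proof consists of $O(km)$ learning steps and one explanation step, and uses only furthest cuts.*

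## 5 Shorter xor-clauses cannot simulate Gauss-Jordan elimination

Fix $0<\theta\le1/20$. Let $k$ be large in terms of $\theta$, and let $n$ be a multiple of $k$ that is large in terms of both. Split $n$ variables into $k$ equal *blocks*, and take an even $m$ with $(1-\theta)n\le m\le(1-\theta)n+2$.

Each of $m$ xor-clauses picks one variable from each block, uniformly and independently. We condition on every variable occurring an even number of times, and choose the right-hand sides so that the xor-clauses sum to $\bot$. Call the result $\phi$, and put
$$\alpha=k^{-5/\theta},\qquad a=\lceil 4n\ln k/k\rceil,\qquad s=(1-10\theta)k/\ln\ln k.$$

**Lemma 6.** *There is $\gamma=\gamma(k,\theta)\in(0,1)$ such that, with probability tending to 1 as $n\to\infty$, the following hold for all $Y\subseteq\phi$ and all nonempty sets $X$ of variables.*

- **(P1)** *If $|Y|\le\alpha n$, then at least $(k-1-\theta)|Y|$ variables occur in $Y$.*
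- **(P2)** *If $|Y|\le(1-\theta)m$ and $|\partial Y|\le\gamma n$, then $|Y|\le\alpha n$ and $|\partial Y|\ge(k-3)|Y|$.*
- **(P3)** *If $|X|,|Y|\ge a$, then some variable of $X$ occurs in $Y$.*
- **(P4)** *Fewer than $6n^2/(\theta^2k|X|)$ xor-clauses have at most $(1-\theta)k|X|/n$ variables in $X$.*

Fix such a $\phi$. Since $Y$ and its complement have the same $\partial Y$, property (P2) shows that $\phi$ is minimally unsatisfiable. On this instance the rough calculation of Sect. 4 cannot be improved.

**Lemma 7.** *If $Y_0,\dots,Y_t\subseteq\phi$ have size at most $s$ and $\Sigma Y_0,\dots,\Sigma Y_t$ is triangular, then $|Y_0\cup\dots\cup Y_t|\le(1-\theta)m$.*

Every parity explanation therefore misses a constant fraction of $\phi$. We show that resolution cannot combine such explanations efficiently.

**Theorem 2.** *For every $\varepsilon>0$, every sufficiently large $k$ and every sufficiently large multiple $n$ of $k$, there is an unsatisfiable conjunction of at most $n$ xor-clauses of length $k$, over at most $n$ variables, with the following property. Every $w$-refutation of it with $w\le(1-\varepsilon)k^2/\ln\ln k$ contains $2^{\Omega(n)}$ or-clauses. The implied constant depends on $k$ and $\varepsilon$.*

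A Gauss-Jordan module refutes these instances at once, and every or-clause it returns is implied by the xor-part. The two theorems thus give the following.

**Corollary 1.** *Let $w^*(k)$ be the least $w$ such that $w$-refutations polynomially simulate resolution with Gauss-Jordan explanations on cnf-xor formulas whose xor-clauses have length at most $k$. Then $w^*(k)\le k(k+5)$ for all $k$, and*
$$w^*(k)=(1+o(1))\,\frac{k^2}{\ln\ln k}.$$

## 6 Conclusions

We have determined, to first order in $k$, the length of learned xor-clauses at which nondeterministic unit propagation with parity explanations attains the power of Gauss-Jordan elimination. This length does not grow with the instance, although explicit elimination may need xor-clauses of linear length.

The upper bound does not cover solvers that must saturate propagation before each decision, or that use the conservative learning filter of [9]. The lower bound does not cover equivalence reasoning, or derivations that use several unit premises on one variable. We leave the thresholds for such variants open, as well as the exact values for small $k$. For ternary xor-clauses, Theorem 1 gives $w^*(3)\le24$.

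## A Proofs

### Proof of Lemma 1

(a) Let $\mathrm{root}(u)$ be the input vertex reached from $u$ by following main premises backwards. A path from an input vertex to $v$ uses main-premise edges until it either arrives at $v$ or leaves some vertex $u$ along a unit-premise edge. So only $\mathrm{root}(v)$ and the roots of unit premises contribute to $E(v,W)$.

List the unit premises as $u_1,\dots,u_t$, each before all of its ancestors. Let $x_i$ be the variable of $u_i$, let $D_i$ label $\mathrm{root}(u_i)$, and let $D_0$ label $\mathrm{root}(v)$. Inferences only remove variables, so $D_i$ contains $x_i$.

Suppose that $D_j$ contains $x_i$, where $j\ge1$ and $j\neq i$. Then $x_i$ is removed between $\mathrm{root}(u_j)$ and $u_j$. By single assignment, the unit premise used is $u_i$. Hence $u_i$ is an ancestor of $u_j$ and $i>j$. The sequence is therefore triangular, and so is the subsequence whose sum is $E(v,W)$.

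(b) Assume values for all non-pivot variables of the sequence so that $E$ is falsified. For $i=t,\dots,1$, substitute the known values into $D_i$ to derive a literal on $x_i$. Then substitute all values into $D_0$, which contains $x_1$ because $E$ does not. The values satisfy $D_1,\dots,D_t$ and falsify $E$, so the last vertex $v$ is labeled $\bot$.

Under the furthest cut, the parity explanation contains only assumed variables. Hence $E(v,W)=D_0+\sum_{i\ge1}c_iD_i$ contains no pivot. Considering $x_1,\dots,x_t$ in turn shows that this condition determines the $c_i$ uniquely. They are therefore all 1. ∎

### Proof of Lemma 2

Choose $C\in R$, and put $Y_0=\{C\}$ and $R_1=R\setminus Y_0$. By (M2), the free parts of any nonempty $R_i\subseteq R_1$ are linearly independent. So at least $|R_i|$ free variables occur in $R_i$, and one of them, $x_i$, occurs there at most $k$ times. Let $Y_i$ consist of the xor-clauses of $R_i$ containing $x_i$, and put $R_{i+1}=R_i\setminus Y_i$. Continue until nothing remains.

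Now process $i=t,\dots,1$. If $x_i\notin\partial Y_i$, move one of the original members of $Y_i$ to $Y_{i-1}$. The moved xor-clause contains $x_i$ and none of $x_1,\dots,x_{i-1}$. The final sums are therefore triangular, and each set has received at most one extra member. ∎

### Proof of Lemma 3

Call $r_j\cap X$ the *trace* of $j$. Call $j$ *large* if its trace has more than $\ell$ elements. Call $j$ *essential* if it is not large and its trace is not a sum of traces of indices $i<j$ that are contained in it. Let $P$ consist of the large and the essential indices. Part (a) follows by induction on $j$.

For any set $r$ with $|r|\le k$ we have $\Pr[|r\cap X|\ge\ell]\le(e\lambda/\ell)^\ell\le2^{-\ell}$. Conditioning on each element of $r_j$ in turn being in $X$ shows that the large indices contribute at most $(1+\lambda)2^{-\ell}m$ to the expectation in (b). It suffices to show that the expected number of essential indices is at most $mk^{-1/2}$, since
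$$(1+\lambda)2^{-\ell}+(\ell+1)k^{-1/2}\le\eta$$
for large $k$.

*A closure operation.* Fix $U\subseteq\{1,\dots,m\}$, and let $f(S)$ be the least $i\in U$ with $S\subseteq r_i$, when one exists. Call $(j,T)$ *admissible* if $j\in U$, $T\subseteq r_j$ and $1\le|T|\le\ell$. For such a pair and $y\in T$, define
$$c_0(y)=\{y\},\qquad S_i(y)=\bigcup_{z\in c_i(y)}c_i(z),\qquad c_{i+1}(y)=r_{f(S_i(y))}\cap T.$$
We have $c_i(y)\subseteq S_i(y)\subseteq c_{i+1}(y)\subseteq T$, so all these sets are constant from $i=\ell^2$ on. Their limits $c(y)$ satisfy
$$y\in c(y)=r_{f(c(y))}\cap T,\qquad z\in c(y)\ \Rightarrow\ c(z)\subseteq c(y).$$

Partition $T$ into classes according to the value of $c$. Each $c(y)$ is the disjoint union of the class of $y$ and of classes with strictly smaller $c$. By induction, every class is a sum of sets $c(y)$, and hence so is $T$.

We always have $f(c(y))\le j$. Call an admissible pair *bad for $U$* if $f(c(y))=j$ for some $y\in T$. If the pair is not bad, then $T$ is a sum of sets $r_i\cap T$ with $i\in U$ and $i<j$.

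*Counting closures.* Let $\mathcal S_y$ be the family of all sets $c(y)$ arising from admissible pairs with $y\in T$. Knowing $U$ and $y$, we can evaluate $c_{\ell^2}(y)$ by the recursion above, using queries of the form "is $x\in T$?". We never repeat a query and never ask about $y$.

Every recursive call concerns some $z\in c(y)$, and the positively answered queries are exactly the elements of $c(y)\setminus\{y\}$. For each $z$, the sets $S_i(z)$ form a chain with at most $\ell$ distinct members. Thus at most $\ell^2$ of the sets $r_i$ are examined, and at most $\ell^2k$ queries are made.

The run is determined by the positions of the positive answers. So $\mathcal S_y$ has at most $\binom{\ell^2k}{h-1}$ members of size $h$.

For $j\in U$, let $T_j$ contain each element of $r_j$ independently with probability $p$. If $(j,T_j)$ is bad, then $T_j$ contains some $S\in\mathcal S_y$ with $f(S)=j$. Hence, for every $U$,
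$$\sum_{j\in U}\Pr[(j,T_j)\text{ is bad for }U]\le\sum_{y\in B}\sum_{S\in\mathcal S_y}p^{|S|}\le mp\sum_{h=0}^{\ell-1}(\ell^2\lambda)^h\le mp\,\ell^{3\ell}\le mp\,k^{3/8}.\tag{1}$$

*Essential indices.* For $X'\subseteq B$, put $U(X')=\{i:r_i\cap X'=\emptyset\}$. If $j$ is essential, then $(j,r_j\cap X)$ is bad for $U(X\setminus r_j)$. This is because the trace of every $i\in U(X\setminus r_j)$ equals $r_i\cap r_j\cap X$.

Let $X'$ be a copy of $X$ independent of the $T_j$. Conditioned on $j\in U(X')$, the pair $(X',T_j)$ has the same distribution as $(X\setminus r_j,\,X\cap r_j)$. The conditioning event has probability at least $(1-p)^k\ge e^{-2\lambda}$. Therefore
$$\Pr[j\text{ is essential}]\le e^{2\lambda}\Pr[\,j\in U(X')\text{ and }(j,T_j)\text{ is bad for }U(X')\,].$$
Summing over $j$ and applying (1) for each value of $X'$ gives at most $e^{2\lambda}mp\,k^{3/8}\le mk^{-1/2}$. ∎

### Proof of Lemma 4

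Let $m=|R|$ and $\delta=(\ln k)^{-1/4}$. If $m\le k/\ln\ln k$, take $Y_0=R$. Otherwise, use (M1) and (M2) to choose a set $B$ of $m-1$ free variables such that the sets $r_C=\mathrm{vars}(C)\cap B$, for $C\in R$, span $\mathbb F_2^B$. Apply Lemma 3, and regard $P$ as a subset of $R$.

For $C\notin P$ and $X'\subseteq X$, there is a set $\mathrm{red}(C,X')$ whose sum has no variable in $X'$, and which consists of $C$ and at most $|r_C\cap X'|$ members of $P$. Indeed, after restriction to $X'$, all the vectors in Lemma 3(a) lie in a space of dimension $|r_C\cap X'|$. In particular, $|\mathrm{red}(C,X')|\le\ell+1$.

*Choosing the pivots.* Call $x\in B$ *isolated* if some set of at most $\ell+1$ xor-clauses of $R$ has a sum containing $x$ and no other variable of $X$. The sums of the sets $\mathrm{red}(C,X)$, together with $P$, span $\mathbb F_2^B$ when restricted to $B$. So at least $|B|-|P|$ variables of $B$ occur in these sums, and all of them are isolated.

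Whether $x$ is isolated depends only on $X\setminus\{x\}$. The expected number of non-isolated variables *in $X$* is therefore at most $p\,\mathbb E|P|\le p\eta m$.

Discard from $X$ the non-isolated variables and those occurring in more than $\delta k$ members of $P$. The expected number discarded is at most $p\eta m+\eta m/(\delta k)\le2p\eta m/\delta$.

We have $pm\ge(\ln k)^{1-o(1)}$, and $\eta$ is smaller than every fixed negative power of $\ln k$. By the inequalities of Markov and Chebyshev, each of the following fails with probability $o(\delta)$:

- $|P|\le\delta m$;
- at most $\delta pm$ variables are discarded;
- $|X|\ge(1-\delta)p(m-1)$.

Markov's inequality also gives $\sum_C|r_C\cap X|\le(1+\delta)\lambda m$ with probability at least $\delta/(1+\delta)$. Fix an $X$ with all four properties.

List the remaining variables as $x_1,\dots,x_t$, in nondecreasing order of their number of occurrences in $R$. Put $X_i=\{x_1,\dots,x_i\}$ and $d=k(1+\delta)/(1-3\delta)$. Then $t\ge(1-3\delta)pm$, so $td\ge(1+\delta)\lambda m$. The ordering now gives
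$$\sum_{C\in R}|r_C\cap X_i|\le id\qquad(0\le i\le t).$$
Let $G_i$ be a set witnessing that $x_i$ is isolated, and put $Z=R+G_1+\dots+G_t$.

*Distributing $Z$.* We use the rounding theorem of [13]. Suppose that jobs, with machine-dependent costs at most $c$, can be fractionally assigned to machines so that each load is at most $\beta$. Then they can be assigned integrally with each load at most $\beta+c$.

Our jobs are the members of $Z\setminus P$, and our machines are $0,\dots,t$. Job $C$ costs $1+|r_C\cap X_i|\le\ell+1$ on machine $i$. Assign the fraction $\beta/(m+id)$ of every job to machine $i$, where
$$\frac1\beta=\sum_{i=0}^t\frac1{m+id}\ \ge\ \frac1d\ln\Big(1+\frac{td}m\Big)\ \ge\ \frac{\ln\lambda}d .$$
Each load is at most $\beta$. After rounding, let $A_i$ be the sum of the sets $\mathrm{red}(C,X_i)$ over the jobs $C$ on machine $i$. Then $|A_i|\le\beta+\ell+1$ and $\partial A_i\cap X_i=\emptyset$.

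The remainder $Z+A_0+\dots+A_t$ is a subset of $P$. If a member of it contains a pivot, and the first such pivot is $x_i$, add it to $A_{i-1}$ (modulo 2). Each set receives at most $\delta k$ such members. Spread the members without pivots evenly, at most $\lceil\delta m/t\rceil\le\delta k$ per set. Now the $A_i$ sum to $Z$, and still $\partial A_i\cap X_i=\emptyset$.

Put $Y_0=A_0$ and $Y_i=A_i+G_i$ for $i\ge1$. These sets sum to $R$, and $\partial Y_i\cap X_i=\{x_i\}$ for $i\ge1$. Since $\ln\lambda=(1-o(1))\ln\ln k$, their sizes are at most
$$d/\ln\lambda+2(\ell+1)+2\delta k=(1+o(1))k/\ln\ln k.\qquad∎$$

### Proof of Lemma 5

By (M1), it suffices to obtain $\Sigma R$ as a stored xor-clause or as some $E(v,W)$. This is trivial if $|R|=1$, so assume $|R|\ge2$. By (M1) and (M2), $R$ is connected through shared free variables. Call two free variables *twins* if they occur in the same members of $R$.

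*Case 1: no member of $R$ contains three pairwise non-twin free variables.* Form a multigraph on the twin classes and one extra vertex. Each xor-clause is an edge that joins its two classes, or joins its only class to the extra vertex. By (M1) and (M2), the edges form a single cycle. Hence each free variable occurs exactly twice.

List $R$ so that each member after the first shares a free variable with an earlier one. This list is triangular, and Lemma 1(b) applies without any learning.

*Case 2: some $H\in R$ contains pairwise non-twin free variables $z_1,z_2,z_3$.* The *pattern* of an xor-clause is its coefficient vector on these three variables. As no two are twins, there are $F,F'\in R$ such that the patterns of $H,F,F'$ form a basis of $\mathbb F_2^3$. The span $K$ of $H,F,F'$ has exactly one member with each pattern.

We first learn all nonzero members of $K$ by additions. One of $F$ and $F+H$ has a pattern of weight two, and likewise for $F'$. These two xor-clauses share a variable, and their sum has the third pattern of weight two. Adding $H$ to these three gives the patterns of weight one.

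Call $Y\subseteq R$ *reached* if some member of the coset $\Sigma Y+K$ with nonzero pattern is stored. We make three observations.

1. *If $Y$ is reached, any member of $\Sigma Y+K$ that is not $\top$ and has pattern other than $111$ can be learned with at most two additions.* View patterns as sets. Adding a member of $K$ turns a pattern $\pi$ into $\pi'$, and this is a valid addition whenever $\pi\not\subseteq\pi'$. So we can pass through a singleton outside the target pattern.
2. *If $Y$ and $Y'$ are reached, then $Y+Y'$ can be reached in $O(1)$ steps.* Add their representatives with patterns $110$ and $011$.
3. *If $C\in R$ contains a variable $z$, then some $G\in C+K$ contains $z$ and has a pattern other than $000$ and $111$.* At least four of the eight members of the coset contain $z$, and their patterns are distinct.

Next we reach every singleton $\{C'\}$, proceeding from $H$ along a spanning tree of $R$. If $C'$ has a nonzero pattern, there is nothing to do. Otherwise $C'$ shares a variable $z$ with some $C$ such that $\{C\}$ is reached. Learn the $G$ of observation 3, and then $G+C'$. This reaches $\{C,C'\}$, and observation 2 reaches $\{C'\}$.

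Each set $Y_i$ of the decomposition can now be reached in $O(s)$ steps. It remains to learn $D_i=\Sigma Y_i$. If $t=0$, then $D_0=\Sigma R$ has pattern $000$ and observation 1 finishes the proof. Let $t\ge1$.

For $i\ge2$, observation 1 applies unless $D_i$ has pattern $111$. In that case, take $G$ from observation 3 with $z=x_1$. Neither $G$ nor $D_i+G$ has pattern $111$, so both can be learned. Both contain $x_1$, so one addition gives $D_i$.

Finally, at least four members of $K$ omit $x_1$. Choose one of them, $J$, such that neither $D_0+J$ nor $D_1+J$ has pattern $111$, and learn these two xor-clauses. The sequence $D_0+J,\,D_1+J,\,D_2,\dots,D_t$ is triangular with sum $\Sigma R$, so Lemma 1(b) applies.

Every learned xor-clause is a sum of at most $s+4$ members of $R$. Also $t\le|R|$, because $D_1,\dots,D_t$ are linearly independent. This gives the stated bounds. ∎

### Proof of Lemma 6

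*The conditioning.* For an unconditioned random xor-clause $C$ and a set $T$ of variables, let $\chi(T)=\mathbb E(-1)^{|\mathrm{vars}(C)\cap T|}$. Put $M_j=2^{-n}\sum_T|\chi(T)|^j$. By Fourier inversion, a set $Y$ of $j$ unconditioned xor-clauses satisfies $\Pr[\partial Y=S]\le M_j$ for every $S$. As $m$ is even, the conditioning event has probability exactly $M_m$, and $M_m\ge2^{-n}$.

Conditioning thus multiplies the probability of an event determined by $j$ xor-clauses by at most
$$M_{m-j}/M_m\le M_m^{-j/m}\le 2^{nj/m}\le\min(4^j,2^n).\tag{2}$$
The first step is the power mean inequality.

Let $N=n/k$. The function $\chi$ factors over the blocks, and $|1-2i/N|^j\le e^{-2ij/N}+e^{-2(N-i)j/N}$. Hence
$$M_j=\Big(2^{-N}\sum_{i=0}^N\binom Ni\Big|1-\frac{2i}N\Big|^j\Big)^k\le2^k\Big(\frac{1+e^{-2kj/n}}2\Big)^n\le2^ke^{-\min(kj,n)/2}.\tag{3}$$
The last step uses $(1+e^{-2u})/2\le e^{-\min(u,1)/2}$ for $u\ge0$.

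*(P1).* Among $j\le\alpha n$ unconditioned xor-clauses, each of the $kj$ choices repeats an earlier one with conditional probability at most $kj/n$. So at least $(1+\theta)j$ repeats occur with probability at most $(ek^2j/n)^{(1+\theta)j}$. By (2) and a union bound, (P1) fails with probability at most
$$\sum_{1\le j\le\alpha n}\Big(4e\,(ek^2)^{1+\theta}(j/n)^\theta\Big)^j.$$
The base is at most $1/2$ by the choice of $\alpha$, and it tends to 0 for each fixed $j$. So the sum is $o(1)$.

*(P2).* Fix a set $S$ of variables and $j$ with $\alpha n<j\le m/2$. The expected number of sets $Y$ with $|Y|=j$ and $\partial Y=S$ is at most $\binom mjM_jM_{m-j}/M_m$. We bound this in two ranges, using (2) and (3).

- For $j\le n/\sqrt k$, it is at most $(4e/\alpha)^j\,2^ke^{-\sqrt k\,j/2}\le2^ke^{-\alpha n}$.
- For $j>n/\sqrt k$, it is at most $2^m4^k2^{-n}(1+e^{-2\sqrt k})^{2n}\le2^{-\theta n/2}$.

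Both bounds are exponentially small in $n$. For a small enough $\gamma$, a union bound over $j$ and over all $S$ with $|S|\le\gamma n$ shows that, with probability $1-o(1)$, every $Y$ with $\alpha n<|Y|\le m/2$ has $|\partial Y|>\gamma n$.

Taking complements extends this to $|Y|\le(1-\theta)m$, because $\theta m>\alpha n$. For $|Y|\le\alpha n$, property (P1) shows that at least $k|Y|-2(1+\theta)|Y|\ge(k-3)|Y|$ variables occur exactly once in $Y$.

*(P3).* Without conditioning, $a$ given xor-clauses miss $a$ given variables with probability at most $e^{-ka^2/n}\le k^{-4a}$. There are at most $\binom na^2\le k^{2a}$ choices, and conditioning costs a factor $4^a$. The product is $o(1)$.

*(P4).* Without conditioning, the number of occurrences of variables of $X$ in $Y$ is a sum of independent indicators with mean $\nu=k|X||Y|/n$. If $\nu\ge6n/\theta^2$, Chernoff's bound shows that this number is at most $(1-\theta)\nu$ with probability at most $e^{-3n}$. There are at most $4^n$ pairs $(X,Y)$, and conditioning costs a factor $2^n$. So with probability $1-o(1)$ no such pair exists, which implies (P4). ∎

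### Proof of Lemma 7

Suppose that $|Y|\le s$ and $\partial Y\cap X=\emptyset$. Let $Y'$ consist of the members of $Y$ that meet $X$, and let $q$ be the number of occurrences of variables of $X$ in them. Each such variable occurs at least twice, so at most $k|Y'|-q/2$ variables occur in $Y'$. By (P1), $q\le2(1+\theta)|Y'|$. Equivalently,
$$\sum_{C\in Y'}\big(|\mathrm{vars}(C)\cap X|-1\big)\le(1+2\theta)|Y'|.\tag{4}$$

Let $X_i$ be the set of the first $i$ pivots. Put $\Lambda=12/\theta^4$ and $i_0=\lceil\Lambda n/k\rceil$. We count the xor-clauses covered by three ranges of indices.

*Indices $i\le i_0$.* These cover at most $(i_0+1)s\le\theta n/2$ xor-clauses, since $k$ is large.

*Indices $i>5a$.* Start with $X_{5a}$. While some xor-clause has one or two variables in the current set, delete those variables from the set. If this lasted $2a$ rounds, the xor-clauses of the first $a$ rounds would miss all variables deleted in the next $a$ rounds, contradicting (P3).

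The process therefore stops with a set $X$ such that $|X|>a$ and every xor-clause meeting $X$ has at least three variables in it. For $i>5a$ we have $\partial Y_i\cap X=\emptyset$, so (4) forces all members of $Y_i$ to miss $X$. By (P3), these indices together cover fewer than $a\le\theta n/2$ xor-clauses.

*Indices $i_0<i\le5a$.* Put $i_{j+1}=\lceil(1+\theta)i_j\rceil$. Call an xor-clause *light* if, for some $j$ with $i_j\le t$, it has at most $(1-\theta)ki_j/n$ variables in $X_{i_j}$. By (P4), the number of light xor-clauses is at most
$$\sum_{j\ge0}\frac{6n}{\theta^2\Lambda(1+\theta)^j}\le\theta n.$$

Let $i_j<i\le i_{j+1}$. Then $\partial Y_i$ misses $X_{i_j}$. In (4) with $X=X_{i_j}$, each non-light member of $Y_i$ contributes at least
$$(1-\theta)\frac{ki_j}n-1\ \ge\ (1-2\theta)\frac{ki_j}n\ \ge\ \frac{1-2\theta}{1+2\theta}\cdot\frac{ki}n .$$
Since $5a/i_0\le\ln k$, the total number of non-light xor-clauses covered in this range is at most
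$$\frac{(1+2\theta)^2}{1-2\theta}\cdot\frac{sn}k\sum_{i_0<i\le5a}\frac1i\ \le\ \frac{(1+2\theta)^2(1-10\theta)}{1-2\theta}\,n\ \le\ (1-4\theta)n.$$

Altogether, at most $(1-2\theta)n\le(1-\theta)m$ xor-clauses are covered. ∎

### Proof of Theorem 2

We may assume $\varepsilon\le1/2$. Put $\theta=\varepsilon/11$, and take $\phi$ from Lemma 6. For large $k$ and $n$ we have $w\le(k-3)s\le\gamma n$. Consider a $w$-refutation of $\phi$.

*Every explanation uses at most $(1-\theta)m$ input xor-clauses.* We show by induction that each stored xor-clause is a sum of at most $s$ members of $\phi$. If this holds so far, Lemmas 1(a) and 7 show that every available $E(v,W)$ equals $\Sigma Y$ for some $Y\subseteq\phi$ with $|Y|\le(1-\theta)m$. If it is learned, then $|\partial Y|\le w$, and (P2) gives $|Y|\le w/(k-3)\le s$. This completes the induction. Consequently, every or-clause added by an explanation step is implied by at most $(1-\theta)m$ members of $\phi$.

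*A random restriction.* Let $V$ contain each variable independently with probability $\gamma/4$. Then $|V|\le\gamma n/2$ with probability at least $1/2$. In that case, consider
$$\mathcal Y=\{Y\subseteq\phi:\ |Y|\le(1-\theta)m,\ \partial Y\subseteq V\}.$$
By (P2), its members have size at most $\alpha n$. As $2\alpha n\le(1-\theta)m$, the family is closed under sums. An element of the union of a linear space of sets lies in exactly half of its members. Hence $|\bigcup\mathcal Y|\le2\alpha n<m$, and we can choose $C^*\in\phi\setminus\bigcup\mathcal Y$. If $|V|>\gamma n/2$, choose $C^*$ arbitrarily.

Let $\tau$ be a uniformly random solution of $\phi\setminus\{C^*\}$, which is satisfiable by minimality. Let $\rho$ be the restriction of $\tau$ to $V$.

Call an or-clause *wide* if it has more than $\gamma n/2$ variables. A wide or-clause contains a set $T$ of $\lceil\gamma n/(2k)\rceil$ variables from one block. We claim that, given $V$, the assignment $\tau$ is uniform on $T$.

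Otherwise some $Y$ has $\emptyset\ne\partial Y\subseteq T$, and by complementing we may assume $|Y|\le m/2$. Then (P2) gives $|\partial Y|\ge(k-3)|Y|$. But each xor-clause has only one variable in the block, so $|\partial Y|\le|Y|$. This contradiction proves the claim.

It follows that $\rho$ fails to satisfy a given wide or-clause with probability at most
$$\mathbb E\,2^{-|V\cap T|}=(1-\gamma/8)^{|T|}\le e^{-\gamma^2n/(16k)}.$$
Suppose that the refutation has fewer than $\frac12e^{\gamma^2n/(16k)}$ or-clauses. Then we can fix an outcome in which $|V|\le\gamma n/2$ and $\rho$ satisfies all its wide or-clauses.

*A wide or-clause survives.* For an or-clause $Q$, let $\mu(Q)$ be the least size of a set $Y\subseteq\phi$ that, together with $\rho$, implies $Q$. Or-clauses added by explanation steps have $\mu\le(1-\theta)m$. The measure of a resolvent is at most the sum of the measures of its premises.

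The empty or-clause has $\mu>(1-\theta)m$. Otherwise $\rho$ would falsify $\Sigma Y$ for some $Y\in\mathcal Y$, whereas $C^*\notin Y$ shows that $\tau$ satisfies $\Sigma Y$.

The first or-clause with $\mu>(1-\theta)m$ is therefore a resolvent, and one of its premises $Q$ satisfies
$$\alpha n<(1-\theta)m/2<\mu(Q)\le(1-\theta)m.$$
Since $\mu(Q)>0$, the or-clause $Q$ is not tautological and is not satisfied by $\rho$. Hence it is not wide.

Let $Y$ be a smallest set witnessing $\mu(Q)$. By minimality, $\Sigma Y$ is falsified by $\rho$ together with the negation of $Q$. So $\partial Y\subseteq V\cup\mathrm{vars}(Q)$, and $|\partial Y|\le\gamma n$. This contradicts (P2). The refutation therefore contains at least $\frac12e^{\gamma^2n/(16k)}$ or-clauses. ∎
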